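# Determining the dimension of a sparse reduction before any direction can be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhao, Chen and Zhu proposed to study the reduced predictors, in place of the central subspace, when predictors outnumber observations. We ask what can be learned about the reduction from a sample too small to reveal any direction of the subspace. For normal predictors and a sliced response, the answer is given by contractions of inverse moments along trees. With $s$ relevant predictors out of $p$, the sample size needed to tell two regular regressions apart is of exact order $s\log(1+p^{1-1/v}/s)$, where $v$ is the size of the smallest tree on which they differ. It follows that each dimension of the reduction has a depth. Without sparsity, establishing a dimension of depth $w$ takes of order $p^{1-1/(2w)}$ observations. Sliced inverse regression sees only depth one, but every finite depth occurs. We also find the limiting minimax risk for the reduced predictors themselves. The lower bounds apply to all procedures, and the matching procedures run in linear time.

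*Keywords:* Inverse moments; Minimax testing; Sparsity; Structural dimension

## 1 Introduction

A regression of $Y$ on $\boldsymbol X\in\mathbb R^p$ often depends on the predictors through only a few linear combinations $\boldsymbol\beta^\top\boldsymbol X$. These combinations form a sufficient reduction. The smallest possible span of $\boldsymbol\beta$ is the central subspace, and its dimension $d_{Y|\boldsymbol X}$ is the structural dimension.

The cost of estimating the subspace is now well understood. Sliced inverse regression (Li 1991) is consistent only when $p/n\to0$ (Lin et al. 2018a). With $s$ relevant predictors and a fixed signal strength, the minimax rate is $s\log(ep/s)/n$ (Lin et al. 2021, Huang et al. 2023). Wang et al. (2015) argued that the reduction matters more than the subspace for later analysis, and that the two estimation problems may differ when $p>n$. They estimated the reduction by a rank-constrained group LASSO and chose its dimension by cross validation. Their error bounds, however, are informative only at sample sizes where the subspace can be estimated too. To our knowledge, the same is true of existing guarantees for selecting the dimension, such as those of Zhu et al. (2006), Ma & Zhang (2015) and Zeng et al. (2024).

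Some quantities are known to be accessible from smaller samples. The presence of a linear or single-index signal can be detected from about $\min(\sqrt p,\,s\log p)$ observations (Ingster et al. 2010, Lin et al. 2018b). The variance explained by a linear predictor can be estimated from $o(p)$ observations (Dicker 2014, Kong & Valiant 2018). The last paper is the closest to ours, and its statistics correspond to paths in the language used below. When $p$ is proportional to $n$, Chen et al. (2024) estimate functionals of generalized linear models, and Sawaya et al. (2024) estimate a monotone link. All of these results concern a single index.

For several indices, Abbe et al. (2023), Troiani et al. (2025) and Damian et al. (2025) showed that directions already learned can expose further ones. That mechanism begins with estimating a direction, which takes at least of order $p$ observations in the absence of sparsity.

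This paper asks what can be learned about a reduction before any of its directions can be estimated. We determine the sample size needed to distinguish two regressions in this range, and the sample size needed to establish each successive dimension. In particular, a direction that cannot be estimated can still expose the existence of a second one, which sliced inverse regression misses at every sample size. The values of the reduced predictors behave differently: asymptotically, only their regression on $Y$ can be recovered.

Trees and tensor contractions are familiar from the study of polynomial estimators (Montanari & Wein 2022, Kunisky et al. 2024). Rush et al. (2023) asked whether communities are easier to count than to find, and gave lower bounds for low-degree polynomials. Our lower bounds hold for all tests. The difficulty is that both hypotheses are easily distinguished from pure noise, so comparing each with a null model is of no use. We interpolate between them, and we control the interpolation by removing observations and predictors in turn. This removal idea comes from the cavity method (Talagrand 2011).

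Section 2 introduces tree moments, describes their estimation and states the results. Section 3 gives two examples, and Section 4 contains the proofs.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $\boldsymbol e_a$ for a coordinate vector and $\mathbf P_V$ for the projection onto $V$. For a symmetric tensor $T$ of order $k+1$, the vector $T[\boldsymbol m_1,\dots,\boldsymbol m_k,\cdot]$ is its contraction with $k$ vectors.

Let $\phi$ be the standard normal density and $H_k=(-1)^k\nabla^k\phi/\phi$ the Hermite tensor of order $k$. For a standard normal $\boldsymbol X$ and any tensor $A$,
$$E\langle A,H_k(\boldsymbol X)\rangle^2\le k!\,\|A\|^2. \tag{1}$$
For a function $f$ on $\mathbb R^d$, let $f_\alpha$, $\alpha\in\mathbb N^d$, be its coefficients in the orthonormal Hermite basis. Mehler's formula states that
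$$E\{f(\boldsymbol U)f(\boldsymbol U')\}=\sum_\alpha f_\alpha^2\,\boldsymbol q^\alpha \tag{2}$$
when $\boldsymbol U,\boldsymbol U'$ are jointly normal, each standard, with cross-covariance $\mathrm{diag}(\boldsymbol q)$.

For $v=1,2,\dots,\infty$, put
$$p_v=p^{1-1/v},\qquad n_v=s\log(1+p_v/s).$$
The sequence $n_v$ is increasing. Its term $n_2$ is the familiar sparse detection threshold (Collier et al. 2017), and $n_\infty$ is the threshold for estimating the subspace. When $s\ge p_v$, we have $n_v\asymp p_v$. Constants $c$ and $C$ may change from line to line, and never depend on $n$, $p$, $s$ or $\boldsymbol\beta$.

### 2.2 A short review of the sparse reduction

Like Wang et al. (2015), we take the response to be sliced, with values in $\{1,\dots,G\}$. Let $d\le s\le p$, and let $\mathfrak B$ be the set of $p\times d$ matrices with orthonormal columns and at most $s$ non-zero rows. We assume that
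$$\boldsymbol X\sim N(\boldsymbol 0,\mathbf I_p),\qquad \mathbb P(Y=g\mid\boldsymbol X)=\pi_g(\boldsymbol U),\qquad \boldsymbol U=\boldsymbol\beta^\top\boldsymbol X,\qquad\boldsymbol\beta\in\mathfrak B. \tag{3}$$
We call $\pi=(\pi_1,\dots,\pi_G)$ the link. It may ignore some directions, so $d_{Y|\boldsymbol X}\le d$. A link is *regular* if each $\pi_g$ is bounded away from zero and has a continuous gradient of at most polynomial growth.

Let $\mathcal P_\pi$ be the family (3) as $\boldsymbol\beta$ ranges over $\mathfrak B$. Rotating the argument of $\pi$ leaves this family unchanged. Let $\mathcal P_{<j}$ be the union of these families over all links with $d_{Y|\boldsymbol X}<j$. For two families, $\mathrm{err}_n(\mathcal P,\mathcal P')$ denotes the infimum, over tests based on $n$ observations, of the sum of the two worst-case error probabilities.

The target of Wang et al. (2015) is $\mathbf X\mathbf B^0$. Here $\mathbf X$ is the $n\times p$ data matrix, and the $g$-th column of $\mathbf B^0$ is $E\{\boldsymbol XI(Y=g)\}$. They assume that $\mathbf B^0$ spans the central subspace. We do not impose this coverage condition, which always fails when $G\le d_{Y|\boldsymbol X}$.

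### 2.3 A tree representation

Define the inverse moments $T_k^g=E\{H_k(\boldsymbol U)I(Y=g)\}$. By (1), $\|T_k^g\|^2\le k!$. Their observable versions are
$$E\{H_k(\boldsymbol X)I(Y=g)\}=\boldsymbol\beta^{\otimes k}T_k^g. \tag{4}$$

All trees below are finite and have vertices labelled by slices. We write $|\tau|$ for the number of vertices of $\tau$. Place $T_k^g$ at each vertex of degree $k$ and label $g$, and contract one pair of indices along each edge. We call the resulting number $t_\tau(\pi)$ a *tree moment*. Since $\boldsymbol\beta^\top\boldsymbol\beta=\mathbf I_d$, the tensors (4) give the same number. Trees with one vertex give the slice probabilities, and trees with two vertices give the entries of $\mathbf B^{0\top}\mathbf B^0$.

A rooted tree $\tau$ defines a vector in $\mathbb R^d$. If its root has label $g$ and subtrees $\tau_1,\dots,\tau_k$, where $k\ge0$, set
$$\boldsymbol m_\tau=T_{k+1}^g[\boldsymbol m_{\tau_1},\dots,\boldsymbol m_{\tau_k},\cdot].$$
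The inner product $\langle\boldsymbol m_\tau,\boldsymbol m_{\tau'}\rangle$ is the moment of the tree obtained by joining the two roots. Let
$$V_w=\mathrm{span}\{\boldsymbol m_\tau:|\tau|\le w\},\qquad V_\infty=\bigcup_wV_w,\qquad w_j=\inf\{w:\dim V_w\ge j\}.$$
We call $w_j$ the *depth* of the $j$-th dimension. Each $\boldsymbol\beta V_w$ lies in the central subspace, and $\boldsymbol\beta V_1=\mathrm{span}(\mathbf B^0)$. The coverage condition therefore says that every dimension has depth one.

The space $V_\infty$ is where sliced inverse regression stops finding new directions, even when those already found are adjoined to the response.

**PROPOSITION 2.1** *$V_\infty$ is the smallest subspace $V$ such that $E(\boldsymbol U\mid Y,\mathbf P_V\boldsymbol U)\in V$ almost surely. Two links have the same tree moments if and only if their laws of $(\mathbf P_{V_\infty}\boldsymbol U,Y)$ agree up to an orthogonal transformation of $\mathbb R^d$.*

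### 2.4 Estimating tree moments and the structural dimension

Fix $\varepsilon\in(0,1)$ and a tree $\tau$ with $v\ge2$ vertices. Divide the sample into parts of size $\bar n=\lfloor n/(v+1)\rfloor$, one for each vertex and one spare. The estimator $\hat t_\tau$ depends on the sparsity.

*Case 1: $s\le p_{v-1}$.* Root the tree and work upward from the leaves. A non-root vertex with label $g$ receives vectors $\hat{\boldsymbol m}_1,\dots,\hat{\boldsymbol m}_k\in\mathbb R^p$ from its children. It estimates the mean of
$$I(Y=g)\,H_{k+1}(\boldsymbol X)[\hat{\boldsymbol m}_1,\dots,\hat{\boldsymbol m}_k,\cdot] \tag{5}$$
by the coordinatewise median of $\lceil8\log(pv/\varepsilon)\rceil$ group means. It keeps the $s$ entries of largest magnitude and passes the result to its parent. The root estimates the corresponding scalar by a median of means.

*Case 2: $s>p_{v-1}$.* Choose a leaf, with label $g$ say. If $s\ge p_v$, let $\mathcal S=\{1,\dots,p\}$. Otherwise, average $\boldsymbol XI(Y=g)$ over the spare part, and let $\mathcal S$ index the entries whose magnitude exceeds
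$$\lambda=\{2v\log(1+p_v/s)/\bar n\}^{1/2}.$$
At each vertex, replace (4) by its sample mean over that vertex's part. Contract along the edges, restricting the index on the chosen leaf's edge to $\mathcal S$.

Let $\boldsymbol\Omega_w$ be the Gram matrix of $\{\boldsymbol m_\tau:|\tau|\le w\}$. Its rank is $\dim V_w$, and its entries are moments of trees with at most $2w$ vertices. We estimate it entrywise and let $\hat d_w$ be the number of singular values above a threshold $\kappa>0$.

### 2.5 Computation

No tensor needs to be stored. The vector (5) is a combination of $\boldsymbol X$ and the $\hat{\boldsymbol m}_i$, with coefficients that are polynomials in their inner products. In both cases $\hat t_\tau$ can therefore be computed by passing $p$-vectors along the tree, in $O(np)$ operations for fixed $\tau$.

### 2.6 Theoretical properties

We begin with the accuracy of $\hat t_\tau$.

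**PROPOSITION 2.2** *There is a constant $C=C(v,\varepsilon)$ such that $\mathbb P\{|\hat t_\tau-t_\tau(\pi)|>\varepsilon\}\le\varepsilon$ for every model (3), whenever $n\ge Cn_v$.*

Our main result shows that no other feature of the data distinguishes two regular regressions sooner.

**THEOREM 2.1** *Let $\pi$ and $\pi'$ be links, and let $v\ge2$ be an integer.*

*(i) If their moments differ on some tree with $v$ vertices, then $\mathrm{err}_n(\mathcal P_\pi,\mathcal P_{\pi'})\to0$ as $n/n_v\to\infty$.*

*(ii) If both links are regular and their moments agree on all trees with fewer than $v$ vertices, then for all $n$, $p$ and $s$,*
$$\mathrm{err}_n(\mathcal P_\pi,\mathcal P_{\pi'})\ge1-C\sqrt{n/n_v}.$$

This gives the exact order of the sample size for each dimension of the reduction.

**THEOREM 2.2** *Suppose that the $j$-th dimension of $\pi$ has finite depth $w$.*

*(i) If $n/n_{2w}\to\infty$, then $\mathrm{err}_n(\mathcal P_\pi,\mathcal P_{<j})\to0$. This is achieved by the test $\hat d_w\ge j$, for any fixed $\kappa>0$ below the $j$-th eigenvalue of $\boldsymbol\Omega_w$. If $j=d_{Y|\boldsymbol X}$, then also $\mathbb P(\hat d_w=d_{Y|\boldsymbol X})\to1$.*

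*(ii) If $\pi$ is regular, then $\mathrm{err}_n(\mathcal P_\pi,\mathcal P_{<j})\ge1-C\sqrt{n/n_{2w}}$.*

*If the depth is infinite, then (ii) holds for every finite $w$.*

For $s=p$, the thresholds are $p^{1/2},p^{3/4},p^{5/6},\dots$. The first depth $w_1$ is always one or infinity, so the intermediate exponents arise only for reductions of dimension two or more. Under the coverage condition, the whole structural dimension is found at the square root of the sample size needed for the subspace.

The last theorem confirms that no direction can be estimated at these sample sizes. It also gives the minimax risk under the loss of Wang et al. (2015). Let $\boldsymbol R=\mathbf B^{0\top}\boldsymbol X$.

**THEOREM 2.3** *Let $\pi$ be regular.*

*(i) Every estimated unit vector $\hat{\boldsymbol e}$ satisfies $\inf_{\boldsymbol\beta\in\mathfrak B}E\|\boldsymbol\beta^\top\hat{\boldsymbol e}\|^2\le C\sqrt{n/n_\infty}$.*

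*(ii) Every estimator $\hat{\mathbf R}\in\mathbb R^{n\times G}$ satisfies*
$$\sup_{\boldsymbol\beta\in\mathfrak B}\frac1nE\|\hat{\mathbf R}-\mathbf X\mathbf B^0\|^2\ge E\|\boldsymbol R-E(\boldsymbol R\mid Y)\|^2-Cn/n_\infty.$$

*(iii) If $n/n_2\to\infty$, there is an estimator, constructed without knowledge of $\pi$, whose maximal risk tends to $E\|\boldsymbol R-E(\boldsymbol R\mid Y)\|^2$.*

Thus the minimax risk has the same limit throughout $n_2\ll n\ll n_\infty$. For one index the limit is $(1-\lambda_1)E\|\boldsymbol R\|^2$, where $\lambda_1$ is the eigenvalue of sliced inverse regression.

A polynomial saving remains when the covariance matrix is unknown. The proof uses the polynomial approximation device of Kong & Valiant (2018).

**COROLLARY 2.1** *In (3), let instead $\boldsymbol X\sim N(\boldsymbol0,\boldsymbol\Sigma)$, $\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta=\mathbf I_d$ and $s=p$. Suppose that $\boldsymbol\Sigma$ is unknown, with eigenvalues in a known compact subset of $(0,\infty)$. If $w_j<\infty$, there is $c>0$ such that $\pi$ can be tested consistently against $d_{Y|\boldsymbol X}<j$ whenever $n/p^{1-c}\to\infty$.*

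**REMARK 2.1** *The gap between the dimension and the subspace depends on the sparsity. As $p\to\infty$, we have $n_v=o(n_\infty)$ if $s\ge p_v$. If $s\le p^{1/2-\delta}$, all the $n_v$ with $v\ge2$ are of order $s\log p$, and the dimension is then no cheaper than the subspace. Regularity is not needed for Proposition 2.2 or the tests based on it. Its positivity requirement holds if an arbitrarily small fixed fraction of the responses is replaced at random. We do not know whether it can be dropped from the lower bounds. The exponent in Corollary 2.1 is not claimed to be optimal.*

## 3 Examples

**A median split.** Consider model (8) of Wang et al. (2015) with unknown indices, that is, $U_1+U_1U_2+0.3\epsilon$ with $\epsilon$ standard normal. Record its sign, and flip the sign with a fixed probability in $(0,1/2)$. The link is regular. Its non-constant part is a multiple of
$$f(\boldsymbol u)=2\Phi\{u_1(1+u_2)/0.3\}-1,$$
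where $\Phi$ is the normal distribution function.

Since $f$ is odd in $u_1$, we have $E\{U_2f(\boldsymbol U)\}=0$. Integration by parts shows that $E\{U_1f(\boldsymbol U)\mid U_2\}$ is a positive multiple of $\psi(1+U_2)$, where $\psi(a)=a/(a^2+0.09)^{1/2}$ is odd and increasing. Hence $E\{U_1f(\boldsymbol U)\}>0$ and $E\{U_1U_2f(\boldsymbol U)\}>0$, which gives $w_1=1$ and $w_2=2$.

Without sparsity, it therefore takes of order $p^{1/2}$ observations to detect any dependence and $p^{3/4}$ to establish that one index is not enough. Estimating any direction takes at least of order $p$.

**Every depth occurs.** Fix $w\ge2$. Let $\chi\ge0$ be a non-zero smooth function of compact support. Let $\psi$ be a multiple of $\chi^{(w-1)}/\phi$ with $\sup|\psi|=1$. Its first non-zero Hermite coefficient has degree $w-1$. Take $G=2$ and
$$\pi_1(\boldsymbol u)=\tfrac12+\tfrac15\{\sin u_1+\psi(u_1)\sin u_2\}.$$
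The entry $T^1_{k+1}[\boldsymbol e_1,\dots,\boldsymbol e_1,\boldsymbol e_2]$ is zero for $k<w-1$ and non-zero for $k=w-1$. By induction, $V_1=\dots=V_{w-1}=\mathrm{span}(\boldsymbol e_1)$ and $V_w=\mathbb R^2$. Thus $w_2=w$.

## 4 Proofs

**PROOF OF PROPOSITION 2.1.** Hermite polynomials in $\mathbf P_V\boldsymbol U$ are complete. The condition on $V$ is therefore equivalent to $T^g_{k+1}[V,\dots,V,\cdot]\subseteq V$ for all $g$ and all $k\ge0$. By construction, $V_\infty$ is the smallest such subspace.

Tree moments depend only on the restrictions of the $T_k^g$ to $V_\infty$. These restrictions determine, and are determined by, the law of $(\mathbf P_{V_\infty}\boldsymbol U,Y)$. Conversely, equal tree moments give equal Gram matrices. After an orthogonal transformation the vectors $\boldsymbol m_\tau$ then coincide, and so do the numbers $T^g_k[\boldsymbol m_{\tau_1},\dots,\boldsymbol m_{\tau_k}]$. Hence the restrictions coincide. ∎

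**PROOF OF PROPOSITION 2.2.** In Case 1, $p_v/s\ge p^{1/v^2}$, so $n_v\ge s\log(1+p)/v^2$. Given the incoming vectors, the mean of (5) lies in $\mathrm{span}(\boldsymbol\beta)$ and has at most $s$ non-zero entries. By (1), each coordinate of (5) has variance at most $(k+1)!\prod_i\|\hat{\boldsymbol m}_i\|^2$.

By the Chebyshev and Hoeffding inequalities, with probability at least $1-\varepsilon/v$ all the medians at this vertex have error at most
$$C\prod_i\|\hat{\boldsymbol m}_i\|\,\{\log(pv/\varepsilon)/\bar n\}^{1/2}.$$
Keeping the $s$ largest entries gives a Euclidean error at most $\sqrt{5s}$ times this bound. The tensors (4) have bounded norms. Induction along the tree thus gives $|\hat t_\tau-t_\tau|\le C(n_v/\bar n)^{1/2}$ with probability at least $1-\varepsilon$, once $\bar n/n_v$ is large.

In Case 2, $n_v\ge(\log2)\min(s,p_v)\ge(\log 2)p_{v-1}$. Let $\boldsymbol b=E\{\boldsymbol XI(Y=g)\}$, and suppose first that $s<p_v$. For a zero row of $\boldsymbol\beta$, the screening statistic is centred normal given the responses, with variance at most $1/\bar n$. For every row its variance is at most $1/\bar n$. Therefore
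$$E|\mathcal S|\le s+p(s/p_v)^v,\qquad E\|\boldsymbol b_{\mathcal S^c}\|^2\le2s\lambda^2+2s/\bar n.$$
We have $p^{v-2}<s^{v-1}$ and $p^{v-1}=p_v^v$. Whether or not $s<p_v$, it follows that
$$p^{v-2}E|\mathcal S|\le Cn_v^v,\qquad E\|\boldsymbol b_{\mathcal S^c}\|^2\le Cn_v/\bar n. \tag{6}$$

Given $\mathcal S$, the bias of $\hat t_\tau$ is at most $C\|\boldsymbol b_{\mathcal S^c}\|$. Write each sample tensor as its mean plus an error. The errors are independent, and by (1) their covariance operators have norm at most $C/\bar n$. Expanding the contraction gives uncorrelated terms, indexed by the set $A$ of vertices that carry an error.

The term for $A$ pairs these errors with a fixed tensor. That tensor has one identity matrix for each edge inside $A$, replaced by the projection onto $\mathcal S$ on the chosen edge. Its remaining factor has bounded norm. A non-empty set $A$ spans at most $|A|-1$ edges, so
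$$\mathrm{var}(\hat t_\tau\mid\mathcal S)\le C\Big\{\sum_{k=1}^{v-1}\frac{p^{k-1}}{\bar n^k}+\frac{p^{v-2}|\mathcal S|}{\bar n^v}\Big\}. \tag{7}$$
For $k<v$ we have $p^{k-1}\le p_{v-1}^k$. By (6), the mean squared error is at most $Cn_v/\bar n$ when $\bar n\ge n_v$. ∎

The lower bounds require two lemmas. Given positive integer weights $\omega_1,\dots,\omega_d$, write $\omega(\alpha)=\sum_a\omega_a\alpha_a$. We call a link $f$ *adapted* to the weights if
$$f_{g,\alpha}\ne0\ \text{ and }\ \alpha_a\ge1\quad\Longrightarrow\quad\omega(\alpha-\boldsymbol e_a)\ge\omega_a-1. \tag{8}$$
The first lemma turns equality of tree moments into linear conditions on the links.

**LEMMA 4.1** *Suppose that the moments of $\pi$ and $\pi'$ agree on all trees with fewer than $v$ vertices. After separate orthogonal transformations of their arguments, both links are adapted to common weights, and $\pi_{g,\alpha}=\pi'_{g,\alpha}$ whenever $\omega(\alpha)\le v-2$.*

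**PROOF.** Let $\bar w=\lfloor(v-1)/2\rfloor$. The two matrices $\boldsymbol\Omega_{\bar w}$ agree, so we can transform $\pi'$ to make the vectors $\boldsymbol m_\tau$ with $|\tau|\le\bar w$ common to both links. Next transform both links so that $V_1\subseteq\dots\subseteq V_{\bar w}$ are coordinate subspaces. Let $\omega_a$ be the least $w\le\bar w$ with $\boldsymbol e_a\in V_w$, and let $\omega_a=\bar w+1$ if there is none. When $\omega_a\le\bar w$, the vector $\boldsymbol e_a$ is a combination of vectors $\boldsymbol m_\tau$ with $|\tau|\le\omega_a$.

Suppose that $\omega(\alpha-\boldsymbol e_a)\le\omega_a-2$. List the coordinates of $\alpha-\boldsymbol e_a$, with multiplicity, as $a_1,\dots,a_k$. For either link, $T^g_{k+1}[\boldsymbol e_{a_1},\dots,\boldsymbol e_{a_k},\cdot]$ is a combination of vectors $\boldsymbol m_\tau$ with $|\tau|\le\omega_a-1$. It is therefore orthogonal to $\boldsymbol e_a$. Its inner product with $\boldsymbol e_a$ is $\sqrt{\alpha!}$ times the Hermite coefficient of index $\alpha$, which proves (8).

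Now let $\omega(\alpha)\le v-2$. If $\alpha$ involves a coordinate of weight $\bar w+1$, both coefficients vanish, since otherwise (8) would give $\omega(\alpha)\ge2\bar w+1\ge v-1$. If it does not, the two coefficients are the same combination of moments of trees with at most $1+\omega(\alpha)<v$ vertices. ∎

We next put a prior on $\mathfrak B$. Let $s_0=\lfloor s/d\rfloor$ and $N=\lfloor p/s\rfloor$, so that $s_0\asymp s$ and $s_0N\asymp p$. Take $ds_0$ disjoint blocks of $N$ predictors, and assign $s_0$ blocks to each column of $\boldsymbol\beta$. In each of its blocks, a column has a single non-zero entry $\pm s_0^{-1/2}$. The positions and signs are independent and uniform.

Let $\boldsymbol\beta,\boldsymbol\beta'$ be conditionally independent draws from the posterior. Then $\boldsymbol\beta^\top\boldsymbol\beta'=\mathrm{diag}(\boldsymbol q)$ for a random vector $\boldsymbol q$. Write $\boldsymbol\beta^{\otimes\alpha}$ for the tensor product of $\alpha_a$ copies of each column $\boldsymbol\beta_a$. Then
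$$E\boldsymbol q^\alpha=E\|E(\boldsymbol\beta^{\otimes\alpha}\mid\text{data})\|^2. \tag{9}$$
This quantity is non-negative and is non-decreasing in the number of observations. A *positive series of order $w$* is a power series in $\boldsymbol q$ with non-negative coefficients, supported on $\{\alpha:\omega(\alpha)\ge w\}$.

**LEMMA 4.2** *Suppose that at most $n$ observations are generated from the prior and a regular adapted link $f$ with finitely many labels. For each integer $W\ge1$ there are constants $C_0$ and $C$ such that every positive series $F$ of order $W$ satisfies*
$$EF(\boldsymbol q)\le CF(\boldsymbol1)\,(\varrho^W+\varrho/n),\qquad\text{where }\varrho=(n/p)e^{C_0n/s}.$$

**PROOF.** We may assume that $\varrho\le1$ and, by (9), that there are exactly $n$ observations. Let $\eta>0$ be a lower bound for the $f_g$. We choose $C_0$ last, large enough to absorb the exponential factors below.

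*Step 1: a recursion.* For a set $\mathcal D$ of blocks, define the $\mathcal D$-model as follows. Set $\boldsymbol\beta$ to zero on these blocks. In each observation, replace the contribution of each deleted block to its index by an unobserved independent $N(0,1/s_0)$ variable. The index vector remains standard normal. Write $f_g^{\mathcal D}(\boldsymbol\beta^\top\boldsymbol x)\ge\eta$ for the resulting label probabilities, and $E_{\mathcal D}$ for expectation in this model. Identity (9) still holds.

We have $|q_a|\le\bar q_a$, where $\bar q_a$ is the fraction of the blocks of column $a$ that remain. For $0\le w\le W$, and with $0/0=0$, put
$$M_w=\sup\{E_{\mathcal D}(\boldsymbol q/\bar{\boldsymbol q})^\alpha:\ |\mathcal D|\le W-w,\ \omega(\alpha)\ge w\}.$$
Then $M_0\le1$. A positive series of order $w$ satisfies
$$E_{\mathcal D}F(\boldsymbol q)\le F(\bar{\boldsymbol q})M_w\qquad\text{when }|\mathcal D|\le W-w. \tag{10}$$
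It therefore suffices to prove
$$M_w\le C(\varrho M_{w-1}+\varrho/n+\varrho^W),\qquad1\le w\le W. \tag{11}$$

If $|\alpha|>2W$, then $|(\boldsymbol q/\bar{\boldsymbol q})^\alpha|$ is at most a convex combination of the monomials $(q_a/\bar q_a)^{2W}$. The supremum may thus be restricted to $|\alpha|\le2W$. Every non-zero $\bar q_a$ is at least $1/(W+1)$. So we need only bound $E_{\mathcal D}\boldsymbol q^\alpha$ by the right side of (11), for $|\alpha|\le2W$, $\omega(\alpha)\ge w$ and $|\mathcal D|\le W-w$.

Choose $a$ with $\alpha_a\ge1$, and let $\gamma=\alpha-\boldsymbol e_a$. Summing over the remaining blocks $J$ of column $a$ gives
$$E_{\mathcal D}\boldsymbol q^\alpha=\sum_JE_{\mathcal D}\|E_{\mathcal D}(\boldsymbol\beta_{Ja}\otimes\boldsymbol\beta^{\otimes\gamma}\mid\text{data})\|^2. \tag{12}$$

*Step 2: deleting one more block.* Fix $J$ and let $\mathcal D'=\mathcal D\cup\{J\}$. Let $\mathbf b$ be $\boldsymbol\beta$ with block $J$ set to zero, and let $E_{\mathbf b}$ denote its prior average. Densities are taken with respect to $\mu$, the product of Gaussian measure on the predictors and counting measure on the labels. For $j\in J$, put
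$$\Lambda_0=\prod_if_{y_i}^{\mathcal D'}(\mathbf b^\top\boldsymbol x_i),\qquad\Lambda_{j\pm}=\prod_if_{y_i}^{\mathcal D}(\mathbf b^\top\boldsymbol x_i\pm s_0^{-1/2}x_{ij}\boldsymbol e_a).$$
The densities of the data in the $\mathcal D'$-model and the $\mathcal D$-model are, respectively,
$$Z'=E_{\mathbf b}\Lambda_0,\qquad Z=\frac1{2N}\sum_{j\in J,\,\pm}E_{\mathbf b}\Lambda_{j\pm}.$$

Work in the $\mathcal D'$-model, where the predictors in $J$ are independent of everything else. Write $\ell_{j\pm}=\Lambda_{j\pm}/\Lambda_0=\prod_i(1+\delta_i)$. Given $\mathbf b$, the $\delta_i$ are independent and centred. For each label $g$, the difference between the corresponding factors of $\Lambda_{j\pm}$ and $\Lambda_0$ is a conditional mean of $f_g(\boldsymbol U)-f_g(\tilde{\boldsymbol U})$. Here $\boldsymbol U$ and $\tilde{\boldsymbol U}$ are standard normal and differ by a $N(0,2/s_0)$ multiple of $\boldsymbol e_a$. Regularity gives $\|\delta_i\|_{2W}\le Cs_0^{-1/2}$, and hence $E(1+\delta_i)^{2W}\le1+C/s_0$.

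For martingale differences $D_i$, the Burkholder and Minkowski inequalities give $\|\sum_iD_i\|_{2W}^2\le C\sum_i\|D_i\|_{2W}^2$. Thus
$$\|\ell_{j\pm}\|^2_{2W}\le e^{Cn/s},\qquad\|\ell_{j\pm}-1\|_{2W}^2\le C(n/s)e^{Cn/s}. \tag{13}$$
Let $\bar\ell=(2N)^{-1}\sum_{j,\pm}\ell_{j\pm}$. The same inequality, applied over $j\in J$, gives $\|\bar\ell-1\|_{2W}^2\le C\varrho$. Since $Z/Z'=E_{\mathcal D'}(\bar\ell\mid\text{data})$, we obtain
$$\mathbb P_{\mathcal D}(Z<Z'/2)\le\mathbb P_{\mathcal D'}(Z<Z'/2)\le C\varrho^W.$$
There are at most $s_0$ squared norms in (12), each at most $1/s_0$. These events therefore contribute at most $C\varrho^W$ in total.

*Step 3: the contribution of one block.* Given the position $j$ and the sign in block $J$, write $\boldsymbol\beta^{\otimes\gamma}=\mathbf b^{\otimes\gamma}+\Delta_{j\pm}$, where $\|\Delta_{j\pm}\|\le Cs_0^{-1/2}$. The $j$-th component of the posterior mean in (12) is
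$$\frac{E_{\mathbf b}\{\mathbf b^{\otimes\gamma}(\Lambda_{j+}-\Lambda_{j-})+\Delta_{j+}\Lambda_{j+}-\Delta_{j-}\Lambda_{j-}\}}{2N\sqrt{s_0}\,Z}.$$
By the Cauchy–Schwarz inequality and (13),
$$\int\frac{\|E_{\mathbf b}(\Delta_{j\pm}\Lambda_{j\pm})\|^2}{Z'}\,d\mu\le\frac C{s_0}E_{\mathcal D'}\ell_{j\pm}^2\le\frac Cse^{Cn/s}.$$
On the event $Z\ge Z'/2$, we sum over $j$ and $J$ to get
$$E_{\mathcal D}\boldsymbol q^\alpha\le C\varrho^W+\frac CN\Big(\max_{J,j}A_j+\frac{e^{Cn/s}}s\Big), \tag{14}$$
where
$$A_j=\int\frac{\|E_{\mathbf b}\{\mathbf b^{\otimes\gamma}(\Lambda_{j+}-\Lambda_{j-})/2\}\|^2}{Z'}\,d\mu.$$

*Step 4: deleting observations.* Expand in orthonormal Hermite polynomials,
$$f_g^{\mathcal D}(\boldsymbol u+s_0^{-1/2}z\boldsymbol e_a)=\sum_{l\ge0}\varphi_{l,g}(\boldsymbol u)h_l(z),\qquad\varphi_{0,g}=f_g^{\mathcal D'}.$$
Neither $Z'$ nor $\mathbf b^\top\boldsymbol x_i$ involves predictor $j$, and the constant terms of $\Lambda_{j+}$ and $\Lambda_{j-}$ cancel. Parseval's identity in $(x_{1j},\dots,x_{nj})$ yields
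$$A_j\le\sum_{\boldsymbol l\in\mathbb N^n\setminus\{\boldsymbol0\}}\int\frac{\|E_{\mathbf b}\{\mathbf b^{\otimes\gamma}\prod_i\varphi_{l_i,y_i}(\mathbf b^\top\boldsymbol x_i)\}\|^2}{Z'}\,d\mu. \tag{15}$$

Let $k_\nu=\sum_gf_{g,\nu}^2$ and $K(\boldsymbol q)=\sum_\nu k_\nu\boldsymbol q^\nu$. Then $\sum_\nu k_\nu\le1$, and $\sum_\nu|\nu|k_\nu<\infty$ because $\nabla f_g\in L^2$. When $\mathbf b^\top\mathbf b'=\mathrm{diag}(\boldsymbol q)$, put
$$K_l(\boldsymbol q)=\sum_gE\{\varphi_{l,g}(\mathbf b^\top\boldsymbol X)\,\varphi_{l,g}(\mathbf b'^\top\boldsymbol X)\}.$$
Apply (2) with two copies of $z$ that have correlation $r$. This gives $\sum_lr^lK_l(\boldsymbol q)=K(\boldsymbol q+r\boldsymbol e_a/s_0)$, so that
$$K_l(\boldsymbol q)=s_0^{-l}\sum_\nu\binom{\nu_a}{l}k_\nu\,\boldsymbol q^{\nu-l\boldsymbol e_a}. \tag{16}$$
Each $K_l$ is a positive series. Let $K_+=\sum_{l\ge1}K_l$, and let $\bar{\boldsymbol q}$ now refer to $\mathcal D'$. Then
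$$K_+(\bar{\boldsymbol q})=K(\bar{\boldsymbol q}+\boldsymbol e_a/s_0)-K(\bar{\boldsymbol q})\le C/s.$$

Consider a term of (15), and let $I=\{i:l_i>0\}$. We have $Z'\ge\eta^{|I|}Z'_{-I}$, where $Z'_{-I}$ is the density of the observations outside $I$. Write the squared norm as a double prior average, and integrate out the observations in $I$. The term is then at most
$$E_{\mathcal D'}\Big\{\boldsymbol q^\gamma\prod_{i\in I}\frac{K_{l_i}(\boldsymbol q)}\eta\Big\},$$
with the posterior based on $n-|I|$ observations. By (9), restoring all $n$ observations can only increase this bound. Summing over $\boldsymbol l$ and comparing coefficients gives
$$A_j\le E_{\mathcal D'}\big[\boldsymbol q^\gamma\{(1+K_+/\eta)^n-1\}\big]\le\frac n\eta E_{\mathcal D'}\big\{\boldsymbol q^\gamma K_+(1+K_+/\eta)^{n-1}\big\}.$$

Split $K_+=K'+K''$, where $K''$ collects the monomials of weight less than $\omega_a-1$. By (8) and (16), $K_1$ contributes nothing to $K''$. A monomial of $K''$ cannot contain $q_a$, so it comes from a term of (16) with $\nu_a=l\ge2$. Hence $K''(\bar{\boldsymbol q})\le s_0^{-2}$. The series $\boldsymbol q^\gamma K'$ has order $\omega(\gamma)+\omega_a-1\ge w-1$. By (10),
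$$A_j\le C(n/s)e^{Cn/s}(M_{w-1}+1/s).$$
Insert this in (14), and use $Ns\asymp p$ and $n/s\le e^{n/s}$. This proves (11). ∎

We record a bound on $\varrho$. We have $xe^{C_0x}\le e^{(C_0+1)x}-1$ for $x\ge0$, and the right side is convex and vanishes at zero. Taking $x=n/s$ shows that, for every $v\le\infty$,
$$\varrho\le(C_0+1)\,\frac n{n_v}\,\frac{p_v}p\qquad\text{whenever }(C_0+1)n\le n_v. \tag{17}$$
The lower bounds in the theorems are trivial, for large $C$, unless the relevant ratio $n/n_v$ is small. We may therefore use (17) in their proofs.

**PROOF OF THEOREM 2.1.** Part (i) follows from Proposition 2.2. For part (ii), transform the links as in Lemma 4.1, and write $\pi^0=\pi$ and $\pi^1=\pi'$. Choose $\eta>0$ such that both links are at least $2\eta$.

Introduce a latent label $\xi\in\{0,1\}\times\{1,\dots,G\}$ with link
$$f_{(\iota,g)}=\frac{\pi_g^\iota-\eta}{2(1-G\eta)}.$$
This link is regular and adapted. For $\theta\in[0,1]$, put $\theta_0=1-\theta$ and $\theta_1=\theta$. Generate an observed label from $\xi$ with probabilities
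$$Q_\theta(y\mid\iota,g)=\eta/2+(1-G\eta)\,\theta_\iota\, I(y=g),\qquad1\le y\le G,$$
and give the remaining probability to an erasure symbol $y=0$. All these probabilities are at least $\eta/2$. Given $(\boldsymbol X,\boldsymbol\beta)$, the label is erased with probability $1/2$, and otherwise it follows the link $\theta_0\pi+\theta_1\pi'$.

Let $\mathbb Q_\theta$ be the law of $2n$ such observations under the prior. At least $n$ of them are unerased with probability at least $1/2$. The total variation distance between the prior mixtures for $n$ observations from $\pi$ and from $\pi'$ is therefore at most $2\,\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)$.

For a statistic $\Psi$ with $|\Psi|\le1$, we have
$$\int\Psi\,d\mathbb Q_\theta=E\sum_{\boldsymbol y}\Psi(\mathbf X,\boldsymbol y)\prod_iQ_\theta(y_i\mid\xi_i),$$
and the law of $(\mathbf X,\boldsymbol\xi)$ does not depend on $\theta$. Differentiate in $\theta$. In the $i$-th term, only the factor $\partial_\theta Q_\theta(y_i\mid\xi_i)$ involves $\xi_i$. We may replace this factor by its conditional mean given $(\mathbf X,\boldsymbol\xi_{-i})$, which is
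$$D_i(y)=\tfrac12E\{(\pi'_y-\pi_y)(\boldsymbol\beta^\top\boldsymbol x_i)\mid\mathbf X,\boldsymbol\xi_{-i}\}\quad(y\ge1),\qquad D_i(0)=0.$$
The derivative therefore equals $E_\theta(\Psi\sum_iS_i)$, where $S_i=D_i(y_i)/Q_\theta(y_i\mid\xi_i)$.

Given $(\mathbf X,\boldsymbol\xi)$, the $S_i$ are independent. They are also centred, because $\sum_yD_i(y)=0$. All cross terms vanish, and (2) gives
$$E_\theta\Big(\sum_iS_i\Big)^2\le\frac{4n}\eta\sum_yED_1(y)^2=\frac n\eta\,E\sum_{g,\alpha}(\pi'_{g,\alpha}-\pi_{g,\alpha})^2\boldsymbol q^\alpha.$$
Here $\boldsymbol q$ comes from the posterior given $2n-1$ observations with link $f$. By Lemma 4.1, the series on the right has order $v-1$.

Apply Lemma 4.2 and (17) with $2n$ in place of $n$. Since $n\le n_v\le p_v$ and $p_v^v=p^{v-1}$, the last display is at most
$$C(n\varrho^{v-1}+\varrho)\le Cn/n_v.$$
The Cauchy–Schwarz inequality and integration over $\theta$ give $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le C\sqrt{n/n_v}$. The two worst-case errors of any test sum to at least one minus the distance between the mixtures, which proves (ii). ∎

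**PROOF OF THEOREM 2.2.** Under every model, $\boldsymbol\Omega_w$ has rank at most $d_{Y|\boldsymbol X}$. Under $\pi$, it has rank at least $j$. Its size is fixed, so Proposition 2.2, with $\varepsilon\to0$ slowly, shows that it is estimated consistently and uniformly over (3). Weyl's inequality gives (i).

For (ii), let $V=V_{w-1}$ and $\pi'(\boldsymbol U)=E\{\pi(\boldsymbol U)\mid\mathbf P_V\boldsymbol U\}$. This link is regular and has structural dimension less than $j$. Its inverse moments are those of $\pi$ with $\mathbf P_V$ applied to every index. By induction, the two links have the same $\boldsymbol m_\tau$ for $|\tau|\le w-1$.

A tree with at most $2w-1$ vertices has a centroid, that is, a vertex whose removal leaves components $\tau_1,\dots,\tau_k$ with at most $w-1$ vertices each. The moment of the tree is $T^g_k[\boldsymbol m_{\tau_1},\dots,\boldsymbol m_{\tau_k}]$. Every argument lies in $V$, so the two links have the same moment. Now apply Theorem 2.1(ii) with $v=2w$. The argument uses only $w\le w_j$, so it also covers infinite depth. ∎

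**PROOF OF THEOREM 2.3.** Every link is adapted to unit weights. Lemma 4.2 with $W=1$, together with (17), gives
$$EF(\boldsymbol q)\le CF(\boldsymbol1)\,n/n_\infty \tag{18}$$
for every positive series without a constant term. Under the prior,
$$E(\boldsymbol\beta_a^\top\hat{\boldsymbol e})^2\le E\|E(\boldsymbol\beta_a\boldsymbol\beta_a^\top\mid\text{data})\|\le(Eq_a^2)^{1/2}.$$
Summing over $a$ proves (i).

Write $\boldsymbol R=\mathbf A^\top\boldsymbol U$, where $\mathbf A=(T_1^1,\dots,T_1^G)$, and let $\boldsymbol r_g=E(\boldsymbol R\mid Y=g)$. Neither $\mathbf A$ nor $\boldsymbol r_g$ depends on $\boldsymbol\beta$. The function $\boldsymbol\psi_g(\boldsymbol u)=(\mathbf A^\top\boldsymbol u-\boldsymbol r_g)\pi_g(\boldsymbol u)$ has Gaussian mean zero.

Let a bar denote the average of a function of $\boldsymbol\beta^\top\boldsymbol x_i$ over the posterior given the other observations. The full posterior mean of $\boldsymbol R_i-\boldsymbol r_{y_i}$ is $\bar{\boldsymbol\psi}_{y_i}/\bar\pi_{y_i}$. The Bayes risk for row $i$ is therefore
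$$E\|\boldsymbol R-\boldsymbol r_Y\|^2-\sum_gE\big(\|\bar{\boldsymbol\psi}_g\|^2/\bar\pi_g\big).$$
Since $\bar\pi_g$ is bounded below, (2) and (18) bound the sum by $Cn/n_\infty$. This proves (ii).

For (iii), each entry of $\mathbb P(Y=g)\,\boldsymbol r_g$ is the moment of a two-vertex tree. Proposition 2.2 and the slice proportions $\hat P_g$ give estimators $\hat{\boldsymbol r}_g$ that are consistent uniformly in $\boldsymbol\beta$. Project $\hat{\boldsymbol r}_g$ onto the ball of radius $2\hat P_g^{-1/2}$. This preserves consistency, because $\mathbb P(Y=g)\|\boldsymbol r_g\|^2\le E\|\boldsymbol R\|^2\le1$.

Take $\hat{\boldsymbol r}_{y_i}$ as the $i$-th row of $\hat{\mathbf R}$. The quantity
$$\frac1n\sum_i\|\hat{\boldsymbol r}_{y_i}-\boldsymbol r_{y_i}\|^2=\sum_g\hat P_g\|\hat{\boldsymbol r}_g-\boldsymbol r_g\|^2$$
is bounded and tends to zero in probability, hence in mean. The triangle inequality completes the proof. ∎

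**PROOF OF COROLLARY 2.1.** Let $\boldsymbol X'$ be the predictor vector of a second observation. The tensor $I(Y=g)\,\mathrm{Re}(\boldsymbol X+\mathrm i\boldsymbol X')^{\otimes k}$ has mean $(\boldsymbol\Sigma\boldsymbol\beta)^{\otimes k}T_k^g$. By Wick's formula, its covariance operator has norm at most $k!\{2\lambda_{\max}(\boldsymbol\Sigma)\}^k$. Contracting these means with $\boldsymbol\Sigma^{-1}$ on each edge gives $t_\tau$.

Let $w=w_j$, and let $\kappa$ be half the $j$-th eigenvalue of $\boldsymbol\Omega_w$ under $\pi$. Replace $\boldsymbol\Sigma^{-1}$ by a fixed polynomial in $\boldsymbol\Sigma$, accurate enough to change $\boldsymbol\Omega_w$ by less than $\kappa/2$ under every link. Each factor $\boldsymbol\Sigma$ acts as an additional vertex of degree two. It is estimated without bias by $\boldsymbol X\boldsymbol X^\top$, whose covariance operator is bounded.

The modified matrix is thus a fixed combination of contractions along trees with at most $v'$ vertices, for some constant $v'$. The argument for (7), with $\mathcal S=\{1,\dots,p\}$, shows that it is estimated consistently when $n/p^{1-1/v'}\to\infty$. Comparing the $j$-th singular value of the estimate with $\kappa$ gives the test. ∎
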